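\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{step}{Step}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{On the occupation time of a high-dimensional orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_d$ be the fraction of the time interval $[0,1]$ during which $d$ independent standard Brownian particles, started at the origin, are all positive. For one particle this variable has the arcsine law; for two or more, no closed form is known. Humbert and Raschel estimated, for large $d$, the hitting exponent $p_d$ of an orthant, which governs $\PP(T_d\leq u)$ as $u\to0$. We determine how far this description extends and what replaces it. For $u\leq d^{-2}$, the probability $\PP(T_d\leq u)$ lies between $(cd^2u)^{p_d/2}$ and $(Cd^2u)^{p_d/2}$, with absolute constants. For $u=\cos^2\phi\in[d^{-2},1)$, we prove an explicit lower bound on the tail and show that it can be improved by at most a power of $d$. Uniformly in this range,
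\[
\PP(T_d>u)=\Bigl(\frac{\phi}{\pi}\Bigr)^d\exp\Bigl(\sqrt{\tfrac{\pi d\sin 2\phi}{4\phi}}+O(\log d)\Bigr).
\]
The main tools are a quantitative form of Slepian's inequality and the entropy method.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $B_1(t),\ldots,B_d(t)$ be independent standard Brownian particles, all started at $0$. This paper is about the time that they spend together on the positive half-line,
\begin{equation*}
   T_d=\int_0^1\one_{\{B_1(t)>0,\ldots,B_d(t)>0\}}\,\dd t,
\end{equation*}
that is, the occupation time of the orthant $O=(0,\infty)^d$ by $B=(B_1,\ldots,B_d)$. In dimension $1$, L\'evy's arcsine law says that $\PP(T_1>\cos^2\phi)=2\phi/\pi$ for $\phi\in(0,\frac\pi2)$. The problem of finding the law of $T_d$ for $d\geq2$ goes back to Bingham and Doney \cite{BD}, and no closed form is known. Some moments of low order are computed in \cite{BD,Des}; see \cite{ADP} for a recent account.

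In a fixed dimension, the behaviour of this law at the endpoints of $[0,1]$ is understood through hitting times. Brownian motion started outside the closed orthant avoids it up to time $t$ with probability of order $t^{-p_d/2}$, see \cite{DB,BS}. Here $p_d>0$ is defined by $p_d(p_d+d-2)=\la_1$, where $\la_1$ is the principal Dirichlet eigenvalue of the complement of the orthant in $\mathbb S^{d-1}$. The sequence $(p_d)$ is non-increasing, with $p_1=1$ and $p_2=\frac23$. Meyre and Werner \cite{MW} proved that
\begin{equation}\label{eq:MW}
   \PP(T_d\leq u)\asymp u^{p_d/2},\qquad u\to0.
\end{equation}
Logarithmic asymptotics for general cones are given in \cite{BB}, and exact equivalents at both endpoints, under suitable assumptions on the cone, in \cite{Na}. These results do not track the dependence of the constants on the dimension.

The high-dimensional regime was taken up by Humbert and Raschel \cite[Thm~1]{HR}. They showed that $cd2^{-d}\leq\la_1\leq Cd^32^{-d}$, or equivalently
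\begin{equation}\label{eq:HR}
   c\,2^{-d}\leq p_d\leq Cd^2\,2^{-d}.
\end{equation}
In the fourth of their open problems they point out that, through \eqref{eq:MW}, this describes the small values of $T_d$ when $d$ is large. We ask how much of the law of $T_d$ can be described in this way, and what the rest of it looks like.

Two bounds on the tail are immediate. For $T_d$ to exceed $u=\cos^2\phi$, it is sufficient that all particles be positive throughout $[1-u,1]$, and it is necessary that each of them be positive for a time longer than $u$. Hence
\begin{equation}\label{eq:trivial}
   \Bigl(\frac{\phi}{\pi}\Bigr)^d\leq\PP(T_d>u)\leq\Bigl(\frac{2\phi}{\pi}\Bigr)^d.
\end{equation}
To our knowledge, even the exponential rate of this probability had not been determined. Our main result identifies it up to a power of $d$.

\begin{thm}\label{thm:tail}
There are absolute constants $c,C>0$ with the following property. Let $d\geq2$, $\phi\in(0,\frac\pi2)$, $u=\cos^2\phi$ and
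\begin{equation*}
   J=\sqrt{\frac{\pi d\sin2\phi}{4\phi}}.
\end{equation*}
Then
\begin{equation*}
   \PP(T_d>u)\geq\frac{c}{\sqrt d}\Bigl(\frac{\phi}{\pi}\Bigr)^de^{J}.
\end{equation*}
If moreover $u\geq d^{-2}$, then
\begin{equation*}
   \PP(T_d>u)\leq d^{C}\Bigl(\frac{\phi}{\pi}\Bigr)^de^{J}.
\end{equation*}
\end{thm}

The lower bound comes from an explicit scenario. All particles are already positive slightly before time $1-u$. About $J$ of them later make brief visits to the negative half-line, and the others remain positive. The upper bound says that no other scenario is more likely by more than a polynomial factor. The estimates are uniform up to $u=1$: as $\epsilon\to0$, the lower and upper limits of $\epsilon^{-d/2}\PP(T_d>1-\epsilon)$ are both $\pi^{-d}\exp(\sqrt{\pi d/2}+O(\log d))$.

The remaining values of $u$ are those governed by $p_d$.

\begin{thm}\label{thm:small}
There are absolute constants $c,C>0$ such that for all $d\geq2$ and $0<u\leq d^{-2}$,
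\begin{equation*}
   (cd^2u)^{p_d/2}\leq\PP(T_d\leq u)\leq(Cd^2u)^{p_d/2}.
\end{equation*}
\end{thm}

The constants stand inside the power, so the ratio of the two bounds is $1+O(d^22^{-d})$. The proof uses the inequality $p_d\geq cd^22^{-d}$, which follows from a routine second moment computation (Lemma~\ref{lem:OU}). Thus the right order of $p_d$ is that of the upper bound in \eqref{eq:HR}. The two theorems have the following consequences, the second of which gives the exact range of the power law \eqref{eq:MW}.

\begin{cor}\label{cor}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] The variable $T_d^{p_d/2}$ converges in distribution to the uniform law on $[0,1]$.
\item[(ii)] A sequence $u_d\in(0,1)$ satisfies $\log\PP(T_d\leq u_d)\sim\frac{p_d}{2}\log u_d$ if and only if $\log(1/u_d)/\log d\to\infty$.
\item[(iii)] For every fixed $u\in(0,1)$, $\PP(T_d>u)^{1/d}\to\frac12\PP(T_1>u)$.
\end{enumerate}
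\end{cor}

Most of the work goes into the upper bound of Theorem~\ref{thm:tail}. We start from the classical expression of the moments of an occupation time by sampling at uniform times, see \cite[Prop.~1]{ADP}. It reduces the problem to the $d$-th moment of $\Psi(A)$, the probability that one particle is positive on a random finite set $A$. Given the extreme points of $A$, the first moment has an explicit bound, and we compare the two moments by the entropy method \cite[Ch.~6]{BLM}. The difficulty is that the weight $\Psi(A)^d$ favours holes in $A$, and near the extreme points the gain from a hole is of the same order as its cost. A quantitative version of Slepian's inequality \cite{Sl}, Lemma~\ref{lem:slepian} below, shows that the cost always wins by a fixed proportion.

We end this introduction with two questions. First, we do not determine the polynomial factor in Theorem~\ref{thm:tail}. The proof suggests that, for fixed $u$, it is a power of $d$ whose exponent depends on $u$ and comes from pairs of particles that are negative at the same time. Second, the two regimes meet at $u=s/d^2$, and it would be interesting to identify the limit of $\PP(d^2T_d>s)/p_d$, if it exists.

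\section{Proof of Theorem~\ref{thm:tail}}

Throughout the paper $d\geq2$, and $c,C$ denote positive absolute constants which may change from line to line. Let $b$ be a one-dimensional standard Brownian motion started at $0$. For a compact set $A\subset(0,\infty)$, put
\begin{equation*}
   \Psi(A)=\PP(b>0\text{ on }A).
\end{equation*}
This quantity is invariant under dilations, and $\Psi([s,t])=\frac1\pi\arcsin\sqrt{s/t}$. To a finite set $A=\{t_0<\cdots<t_n\}$ we attach
\begin{equation*}
   \Delta_k=t_k-t_{k-1},\quad S=t_n-t_0,\quad g_k=\log\frac{t_k}{t_{k-1}},\quad L=\log\frac{t_n}{t_0},\quad \al=\arcsin\sqrt{\frac{t_0}{t_n}}.
\end{equation*}
In particular $\Psi(A)\geq\al/\pi$. We shall use three functions of the angle:
\begin{equation*}
   \theta(\al)=\frac{\tan\al}{2\al},\qquad \nu(\al)=\frac{d\cot\al}{2\al},\qquad N(\al)=\frac{d\sin2\al}{2\al}=2\nu(\al)\sin^2\al.
\end{equation*}
On $(0,\frac\pi2)$, the function $\theta$ increases from $\frac12$ to $\infty$, $\nu$ decreases from $\infty$ to $0$, and $N$ decreases from $d$ to $0$. Note that $J=\sqrt{\pi N(\phi)/2}$. Moreover, $\theta(\al)$ is comparable, up to absolute constants, to $\max(1,\tan\al)$ and to $\max(1,L^{-1/2})$.

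When $A$ is random, it consists of $n+1$ independent uniform points of $[0,1]$, and we write $\Psi=\Psi(A)$. By Fubini's theorem and the independence of the particles,
\begin{equation}\label{eq:moments}
   \EE[T_d^{n+1}]=\EE[\Psi^d].
\end{equation}
We need two standard descriptions of this random set. First, $g_1,\ldots,g_n$ are independent, and $g_k$ is exponential with rate $k$. Second, $\al$ has density $2n\cos^{2n-1}\al\sin\al$, and given $t_0$ and $t_n$ the other $n-1$ points form an independent uniform sample of $[t_0,t_n]$. We write $\EE_\al$ for the expectation given $\al$.

\subsection{Three preliminary lemmas}
The first lemma is an elementary consequence of the arcsine laws.

\begin{lem}\label{lem:one}
Let $a\in(0,1)$, and let $H$ be the time that $b$ spends below $0$ during $[a,1]$. Then $\PP(b(a)>0,H=0)=\frac1\pi\arcsin\sqrt a$, and
\begin{equation*}
   \PP(b(a)>0,\,H\in\dd h)=\frac{\dd h}{2\pi\sqrt{h(1-h)}},\qquad 0<h<1-a.
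\end{equation*}
\end{lem}

\begin{proof}
The first zero $Z$ of $b$ after time $a$ satisfies $\PP(b(a)>0,Z>s)=\Psi([a,s])$. This gives the atom, and shows that on the event $\{b(a)>0\}$ the variable $Z$ has density $\sqrt a/(2\pi s\sqrt{s-a})$. Given $Z=s<1$, the variable $H$ has the arcsine density $1/(\pi\sqrt{h(1-s-h)})$. It remains to use
\begin{equation*}
   \int_a^{1-h}\frac{\dd s}{s\sqrt{(s-a)(1-h-s)}}=\frac{\pi}{\sqrt{a(1-h)}}.\qedhere
\end{equation*}
\end{proof}

The second lemma is the heart of the upper bound. It is proved in Section~\ref{sec:key}.

\begin{lem}\label{lem:key}
There are absolute constants $x_0\in(0,1)$ and $C>0$ such that, if $n\geq2$ and $|\log(\nu(\al)/n)|\leq x_0$, then
\begin{equation*}
   \EE_\al[\Psi^d]\leq d^C\,(\EE_\al\Psi)^d.
\end{equation*}
\end{lem}

The third one, proved in Section~\ref{sec:rough}, will dispose of the other values of $\al$.

\begin{lem}\label{lem:rough}
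For every $\delta>0$ there is $K=K(\delta)>0$ such that, if $M=\min(n,d)\geq K\log d$, then
\begin{equation*}
   \EE[\Psi^d]\leq2\,\EE\bigl[\Psi^d;\ (\pi\Psi/\al)^d\leq e^{\delta M}\bigr].
\end{equation*}
\end{lem}

\subsection{The lower bound}
Set $j=\lfloor J\rfloor$. If $j=0$, the result follows from \eqref{eq:trivial}, so we assume that $j\geq1$. Since $j^2\leq\pi d/2$, we have $j/d<0.9$ and $\binom dj\geq cd^j/j!$. Write $q(s)=\frac1\pi\arcsin\sqrt s$ and
\begin{equation*}
   a=1-u=\sin^2\phi,\qquad \delta=\frac{ja}{2d\,\theta(\phi)}\leq\frac{ja}{d}.
\end{equation*}
Let $H_i$ be the time that $B_i$ spends below $0$ during $[a-\delta,1]$. Consider the event that all particles are positive at time $a-\delta$, that exactly $j$ of the $H_i$ are non-zero, and that $\sum_iH_i<\delta$. On this event, $T_d>1-a=u$. The density in Lemma~\ref{lem:one} is at least $1/(2\pi\sqrt h)$, so Dirichlet's integral gives
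\begin{equation}\label{eq:dirichlet}
   \PP(T_d>u)\geq\binom dj\,q(a-\delta)^{d-j}\,\frac{(\delta/4\pi)^{j/2}}{\Gamma(1+j/2)}.
\end{equation}
For $s\leq a$ we have $(\log q)'(s)=\theta(\arcsin\sqrt s)/s\leq\theta(\phi)/s$. Therefore
\begin{equation*}
   d\log\frac{q(a)}{q(a-\delta)}\leq\frac{d\,\theta(\phi)\,\delta}{a-\delta}\leq\frac{j}{2(1-j/d)}\leq\frac j2+C.
\end{equation*}
Finally, $q(a)=\phi/\pi$ and $d^2\delta/(4\pi q(a)^2)=jJ^2/2$. Inserting this in \eqref{eq:dirichlet} and applying Stirling's formula twice, we find
\begin{equation*}
   \PP(T_d>u)\geq c\Bigl(\frac\phi\pi\Bigr)^d\,\frac{J^j}{j!}\,\frac{(j/2e)^{j/2}}{\Gamma(1+j/2)}\geq\frac cj\Bigl(\frac\phi\pi\Bigr)^de^J.
\end{equation*}
As $j\leq C\sqrt d$, this is the lower bound of Theorem~\ref{thm:tail}.

\subsection{The upper bound}
Let $u\geq d^{-2}$, and abbreviate $N=N(\phi)$. Differentiating $\nu$, we obtain
\begin{equation}\label{eq:change}
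   -d\,\frac{\dd\log\al}{\dd\log\nu}=\widetilde N(\al),\qquad\text{where}\quad \widetilde N(\al)=\frac{d\,N(\al)}{d+N(\al)}\in\bigl[\tfrac12N(\al),N(\al)\bigr].
\end{equation}

\begin{step}\label{step:reduce}
We may assume that $n=\nu(\phi)$ is an integer and that $N\geq K'\log d$, for any prescribed absolute constant $K'$.
\end{step}

\begin{proof}
We first check that
\begin{equation}\label{eq:crude}
   \PP(T_d>u)\leq d^2e^{2N}(\phi/\pi)^d.
\end{equation}
If $\phi\leq\frac\pi4$, then $N\geq2d/\pi$, and \eqref{eq:crude} follows from \eqref{eq:trivial}. If $\phi\geq\frac\pi4$, Markov's inequality gives $\PP(T_d>u)\leq2^{-d}/u\leq d^22^{-d}$, while $d\log\frac{\pi}{2\phi}\leq d\,\frac{\pi-2\phi}{2\phi}\leq\frac\pi2N$. So \eqref{eq:crude} holds, and it proves the theorem whenever $N$ is at most a constant times $\log d$.

Otherwise $\nu(\phi)\geq N/2$ is large. Let $n=\lfloor\nu(\phi)\rfloor$, and let $\phi'\geq\phi$ solve $\nu(\phi')=n$. Then $\PP(T_d>u)\leq\PP(T_d>\cos^2\phi')$ and $N-2\leq N(\phi')\leq N$. Since $\widetilde N\leq2\nu$, formula \eqref{eq:change} gives $(\phi'/\phi)^d\leq e^2$. Lastly, $\cos\phi'\geq1/d$: this is clear if $\phi'\leq\frac\pi4$, and otherwise follows from $\cos\phi'=2n\phi'\sin\phi'/d$. We may therefore replace $\phi$ by $\phi'$.
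\end{proof}

Distinguishing again whether $\phi\leq\frac\pi4$ or not, we see that $M=\min(n,d)$ satisfies $N/2\leq M\leq2N$. We take $\delta=x_0^2/24$, and choose $K'$ so large that Lemma~\ref{lem:rough} applies and that $N\geq24/x_0$. We parametrize $\al$ by $x=\log(\nu(\al)/n)\in\R$, so that $x=0$ corresponds to $\al=\phi$, and put
\begin{equation*}
   R(x)=\min\bigl(\EE_\al[(\pi\Psi/\al)^d],\ e^{2\delta N}\bigr).
\end{equation*}

\begin{step}\label{step:laplace}
We have
\begin{equation}\label{eq:laplace}
   \EE[T_d^{n+1}]\leq2Nu^n\Bigl(\frac\phi\pi\Bigr)^d\int_\R R(x)\,e^{|x|-\frac N6\min(x^2,|x|)}\,\dd x.
\end{equation}
\end{step}

\begin{proof}
As functions of $x$, $N(\al)$ is increasing and $N(\al)e^{-x}=2n\sin^2\al$ is decreasing. Hence
\begin{equation}\label{eq:Nalpha}
   Ne^{\min(x,0)}\leq N(\al)\leq Ne^{\max(x,0)}.
\end{equation}
Let $F(x)=2n\log\cos\al+d\log\al$. Since $2n\al\tan\al=d\,e^{-x}$, formula \eqref{eq:change} yields $F'(x)=-\widetilde N(\al)(1-e^{-x})$. By \eqref{eq:Nalpha}, this has the sign of $-x$ and modulus at least $\frac N2(1-e^{-|x|})$. Thus
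\begin{equation*}
   F(x)\leq F(0)-\tfrac N6\min(x^2,|x|),\qquad e^{F(0)}=u^n\phi^d.
\end{equation*}
In the same way,
\begin{equation*}
   \al^d\cdot2n\cos^{2n-1}\al\sin\al\,|\dd\al|=e^{F(x)-x}\widetilde N(\al)\,\dd x\leq Ne^{F(x)+|x|}\,\dd x.
\end{equation*}
The claim now follows from \eqref{eq:moments} and Lemma~\ref{lem:rough}, by conditioning on $\al$.
\end{proof}

\begin{step}
Conclusion.
\end{step}

\begin{proof}
For $|x|>x_0$, the integrand in \eqref{eq:laplace} is at most
\begin{equation*}
   \exp\bigl(\tfrac{N}{12}x_0^2+|x|-\tfrac N6x_0|x|\bigr)\leq e^{-|x|}.
\end{equation*}
Let now $|x|\leq x_0$. After a dilation, $t_0=\sin^2\al$ and $t_n=1$. We drop the constraint at time $1$, average over the $n-1$ inner points and apply Lemma~\ref{lem:one}:
\begin{align*}
   \EE_\al\Psi&\leq\EE\Bigl[\Bigl(1-\frac{H}{\cos^2\al}\Bigr)^{n-1};\,b(t_0)>0\Bigr]
   =\frac\al\pi+\frac{\cos\al}{2\pi}\int_0^1\frac{(1-y)^{n-1}\,\dd y}{\sqrt{y(1-y\cos^2\al)}}\\
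   &\leq\frac\al\pi+\frac{\cos\al}{2\pi}\int_0^\infty\frac{e^{-(n-3/2)y}}{\sqrt y}\,\dd y
   =\frac\al\pi\Bigl(1+\frac1d\sqrt{\frac{\pi N(\al)\nu(\al)}{2(n-3/2)}}\Bigr).
\end{align*}
By \eqref{eq:Nalpha} and $N\leq2n$, the last square root is at most $Je^{|x|}(1+C/n)\leq J+C\sqrt N|x|+C$. Lemma~\ref{lem:key} then gives $R(x)\leq d^Ce^{J+C\sqrt N|x|}$. Since $C\sqrt N|x|-Nx^2/6$ is bounded above by an absolute constant, the integral in \eqref{eq:laplace} is at most $d^Ce^J$. We conclude with $\PP(T_d>u)\leq u^{-n-1}\EE[T_d^{n+1}]$ and $N/u\leq d^3$.
\end{proof}

\subsection{A quantitative Slepian inequality}
In this section $A$ is deterministic. By scale invariance, $\Psi=\Psi(A)$ is a smooth function of $(g_1,\ldots,g_n)\in(0,\infty)^n$. We set $D_k=-\partial\log\Psi/\partial g_k$. Slepian's inequality says that $D_k\geq0$. Both remaining lemmas rest on the following refinement.

\begin{lem}\label{lem:slepian}
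There are absolute constants $c>0$ and $c_0\in(0,\frac12]$ such that the following holds for all $A=\{t_0<\cdots<t_n\}$ and $1\leq k\leq n$.
\begin{enumerate}
\item[(i)] We have $D_k\geq c\,e^{-g_k/2}\,\theta(\al)$.
\item[(ii)] Regard $\Psi$ as a function of $(\Delta_1,\ldots,\Delta_n)$ with $\al$ fixed, so that $t_0=S\tan^2\al$. Then
\begin{equation*}
   d\,\frac{\partial\log\Psi}{\partial\Delta_k}\leq(1-c_0)\frac{\nu(\al)}{S}.
\end{equation*}
\end{enumerate}
\end{lem}

For a compact set $E\subset[0,\infty)$ containing $0$, let
\begin{equation*}
   h_E(x)=\PP(x+b\geq0\text{ on }E).
\end{equation*}
This is the distribution function of a non-negative random variable. If $E\subset[0,s]$ is finite, then $h_E$ is smooth and positive on $(0,\infty)$, and on that half-line
\begin{equation}\label{eq:shape}
   h_E\text{ is log-concave},\qquad \frac{h_{[0,s]}(x)}{h_E(x)}\ \text{ and }\ \frac{x}{h_E(x)}\ \text{ are non-decreasing}.
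\end{equation}
The first property is Pr\'ekopa's theorem \cite{Pr}. For the second, call a pair $(f_1,f_2)$ of non-negative functions ordered if $f_2(x)f_1(y)\leq f_2(y)f_1(x)$ whenever $x<y$. A pair stays ordered when both functions are convolved with the same Gaussian density, because the Gaussian kernel is totally positive \cite{Ka}. It also stays ordered when $f_2$, or both functions, are multiplied by $\one_{[0,\infty)}$. If $E\subset E'$ are finite, $(h_E,h_{E'})$ is obtained from $(1,1)$ by such operations, and we let $E'$ increase to a dense subset of $[0,s]$. The third property follows from the second, since $h_{[0,s]}(x)=\PP(|b(s)|\leq x)$ is concave on $[0,\infty)$ and vanishes at $0$.

\begin{proof}[Proof of Lemma~\ref{lem:slepian}~(i)]
The standard Gaussian variables $X=b(t_{k-1})/\sqrt{t_{k-1}}$ and $Y=b(t_k)/\sqrt{t_k}$ have correlation $\rho=e^{-g_k/2}$. Call $\varphi_\rho$ their joint density. The Markov property and time inversion give $\Psi=\EE[f(X)h(Y)]$, where
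\begin{equation*}
   f=h_{\{t_{k-1}/t_j-1\,:\,j<k\}},\qquad h=h_{\{t_j/t_k-1\,:\,j\geq k\}}.
\end{equation*}
Neither function depends on $g_k$. Plackett's identity $\partial_\rho\PP(X>x,Y>y)=\varphi_\rho(x,y)$, see \cite{Pl}, therefore gives
\begin{equation}\label{eq:plackett}
   D_k\Psi=\frac\rho2\iint_{[0,\infty)^2}\varphi_\rho(x,y)\,\dd f(x)\,\dd h(y).
\end{equation}
Put $r=\min(1,\cot\al)$ and $\sigma=\sqrt{1-\rho^2}=\sqrt{\Delta_k/t_k}$, so that $\sigma\leq r$. We claim that
\begin{equation}\label{eq:fr}
   \Psi\leq Cf(r)h(r).
\end{equation}
If $r=1$, this holds because $f(x)\leq f(1)\max(1,x)$ by \eqref{eq:shape}, and similarly for $h$. If $r=\cot\al$, the sets defining $f$ and $h$ lie in $[0,r^2]$, so $f(r)$ and $h(r)$ are at least $\PP(|b(1)|\leq1)$.

Let $x_f=\inf\{x\geq0:f(x)\geq f(r)/2\}$, which belongs to $[0,r]$. The measure $\dd f$ gives mass at least $f(r)/2$ to $[0,x_f]$. If $0<x<x_f$, there is $y\in(x,r]$ such that $f(y)=2f(x)$, and \eqref{eq:shape} yields
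\begin{equation*}
   f'(x)\geq f(x)\frac{\log2}{y-x}\geq\frac{\log2}{2}\,\frac{f(y)}{y}\geq\frac{\log2}{2}\,\frac{f(r)}{r}.
\end{equation*}
Define $x_h$ likewise, and assume by symmetry that $x_f\leq x_h$. For $x\in[0,x_f]$, the interval $[0,x_h]\cap[x-\sigma,x+\sigma]$ either equals $[0,x_h]$ or has length at least $\sigma$. In both cases its mass under $\dd h$ is at least $c\,h(r)\sigma/r$. For $y$ in this interval we have $\varphi_\rho(x,y)\geq c/\sigma$, because $x,y\in[0,1]$ and
\begin{equation*}
   x^2-2\rho xy+y^2=(x-y)^2+2(1-\rho)xy\leq3\sigma^2.
\end{equation*}
So the integral in \eqref{eq:plackett} is at least $cf(r)h(r)/r$. Together with \eqref{eq:fr} and $1/r\geq c\,\theta(\al)$, this proves (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slepian}~(ii)]
Write $\theta=\theta(\al)$. Let $\Theta_0,\Theta_1,\ldots,\Theta_n$ be the partial derivatives of $\log\Psi$ in the free variables $t_0,\Delta_1,\ldots,\Delta_n$. Since $\nu(\al)/(d\,S)=\theta/t_0$, we have to prove that
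\begin{equation}\label{eq:goal}
   \Theta_k+\frac{t_0}{S}\,\Theta_0\leq(1-c_0)\frac{\theta}{t_0}.
\end{equation}
We first establish that
\begin{equation}\label{eq:two}
   \Theta_0\leq\frac{\theta S}{t_0t_n},\qquad \Theta_k\leq\frac{1}{2t_k}.
\end{equation}
Conditioning on $b(t_0)$, we see that $\Theta_0$ is the mean of the increasing function $(x^2-t_0)/(2t_0^2)$ under the probability density on $(0,\infty)$ proportional to $h_{A-t_0}(x)e^{-x^2/2t_0}$. By \eqref{eq:shape}, this mean can only increase if $h_{A-t_0}$ is replaced by $h_{[0,S]}$. It then equals $\partial_{t_0}\log\Psi([t_0,t_0+S])=\theta S/(t_0t_n)$.

For the second bound, write $\Psi=\int Gh$, where $G$ is the density of $b(t_k)$ on the event $\{b(t_0)>0,\ldots,b(t_{k-1})>0\}$ and $h=h_{\{t_j-t_k\,:\,j\geq k\}}$. Only $G$ depends on $\Delta_k$, and it does so through the heat equation. The function $G(y)e^{y^2/2t_k}$ is proportional to the probability of an increasing event for the Brownian bridge from $0$ to $y$. It is thus non-decreasing, which means that $-G'(y)\leq yG(y)/t_k$. Also, $y\,\dd h(y)\leq h(y)\,\dd y$ by \eqref{eq:shape}. Hence
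\begin{equation*}
   \Theta_k\Psi=\frac12\int G''h=-\frac12\int_{[0,\infty)}G'\,\dd h\leq\frac1{2t_k}\int Gh,
\end{equation*}
and \eqref{eq:two} is proved.

If $t_k>4t_0$, then \eqref{eq:two} and $\theta\geq\frac12$ show that the left-hand side of \eqref{eq:goal} is at most $2\theta/t_k\leq\theta/(2t_0)$. If $t_k\leq4t_0$, then (i) gives $D_j\geq c_0\theta$ for all $j\leq k$, with an absolute constant $c_0\in(0,\frac12]$. By the chain rule,
\begin{equation*}
   \Theta_0-\Theta_k=\sum_{j=1}^kD_j\Bigl(\frac1{t_{j-1}}-\frac1{t_j}\Bigr)+\frac{D_k}{t_k}\geq\frac{c_0\theta}{t_0}.
\end{equation*}
The left-hand side of \eqref{eq:goal} is then at most $\frac{t_n}{S}\Theta_0-c_0\theta/t_0$, and we conclude by \eqref{eq:two}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
\setcounter{step}{0}
We take $x_0=\log(1+c_0)$, and dilate $A$ so that $S=n$. Then $t_0=m$ and $t_n=m+n$, where $m=n\tan^2\al$. Since $\nu(\al)\tan^2\al=d\,\theta(\al)$, the hypothesis gives $\frac12d\,\theta(\al)\leq m\leq2d\,\theta(\al)$. Furthermore, $\theta(\al)\leq1$ if $\al\leq\frac\pi4$, and $\theta(\al)=d/(4\al^2\nu(\al))\leq d$ otherwise. Consequently
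\begin{equation*}
   \tfrac12\leq m\leq2d^2,\qquad m\cos\al\geq cd.
\end{equation*}
Introduce the decreasing weight
\begin{equation*}
   \omega(s)=\frac{m+n}{mn}\,\frac{1}{(m+s)(1+s)},\qquad s\geq0.
\end{equation*}
It satisfies
\begin{equation}\label{eq:omega}
   \omega(s)\leq(1+2|s-s'|)^2\omega(s'),\qquad \int_0^\infty\omega\leq\frac{C\log d}{m^2\cos^2\al}\leq\frac{C\log d}{d^2}.
\end{equation}
For $\ell\in[1,d]$, let $\EE_{\al,\ell}[\,\cdot\,]=\EE_\al[\,\cdot\,\Psi^\ell]/\EE_\al[\Psi^\ell]$ and $\kappa(\ell)=\frac1\ell\log\EE_\al[\Psi^\ell]$. Our aim is to show that $\kappa'(\ell)\leq Cd^{-2}\log d$. Integration then gives $\kappa(d)-\kappa(1)\leq Cd^{-1}\log d$, which is the lemma. Put
\begin{equation*}
   \eta(t)=1-\frac{\Psi(A\cup\{t\})}{\Psi(A)}=\PP(b(t)<0\mid b>0\text{ on }A).
\end{equation*}
Harris's inequality, applied to the increments of $b$, shows that $\eta(t)\leq\frac12$.

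\begin{step}\label{step:entropy}
We have $\kappa'(\ell)\leq4\,\EE_{\al,\ell}\int_{t_0}^{t_n}\eta(t)^2\,\dd t$.
\end{step}

\begin{proof}
This is Herbst's argument. Let $Z$ be a bounded function of independent variables, and let $Z_i'$ be its value after the $i$-th variable has been resampled. The symmetrized modified logarithmic Sobolev inequality \cite[Ch.~6]{BLM} implies that, for $\ell>0$,
\begin{equation*}
   \ell\,\EE[Ze^{\ell Z}]-\EE[e^{\ell Z}]\log\EE[e^{\ell Z}]\leq\ell^2\sum_i\EE\bigl[e^{\ell Z}(Z-Z_i')_+^2\bigr].
\end{equation*}
We apply it to $Z=\log\Psi(A)$, as a function of the $n-1$ inner points. The left-hand side is $\ell^2\kappa'(\ell)\EE_\al[\Psi^\ell]$. If a point is moved to $t$, the new set is contained in $A\cup\{t\}$, so that $Z-Z_i'\leq-\log(1-\eta(t))\leq2\eta(t)$. The claim follows because $t$ is uniform on an interval of length $n$.
\end{proof}

\begin{step}\label{step:persistence}
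Let $\Lambda\geq1$, and let $E=\{0=s_0<\cdots<s_r\}$ satisfy $s_j-s_{j-1}\leq\Lambda\sqrt{1+s_{j-1}}$ for all $j$. Then $h_E(x)\leq C(x+\Lambda)/\sqrt{1+s_r}$ for all $x\geq0$.
\end{step}

\begin{proof}
We use a martingale argument of a standard kind, compare \cite{DSW}. Let $\zeta$ be the first $j$ such that $x+b(s_j)<0$. Set $P_j=\PP(\zeta>j)$ and $Y_j=\EE[x+b(s_j);\zeta>j]$. Harris's inequality gives $Y_j\geq\sqrt{s_j/2\pi}\,P_j$. The mean overshoot of a standard Gaussian variable over a non-negative level is at most $1$, so
\begin{equation*}
   Y_j-Y_{j-1}=\EE\bigl[|x+b(s_j)|;\zeta=j\bigr]\leq\sqrt{s_j-s_{j-1}}\,(P_{j-1}-P_j).
\end{equation*}
The increments with $s_{j-1}<\Lambda^2$ add up to at most $2\Lambda$. For $i\geq0$, consider those with $2^i\Lambda^2\leq s_{j-1}<2^{i+1}\Lambda^2$, if any, and let $j'$ be the first of their indices. They add up to at most $2\Lambda2^{i/4}P_{j'-1}\leq C2^{-i/4}Y_{j'-1}$. Hence
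\begin{equation*}
   Y_r\leq(x+2\Lambda)\prod_{i\geq0}(1+C2^{-i/4})\leq C(x+\Lambda).
\end{equation*}
It remains to note that $h_E(x)=P_r\leq\min(1,CY_r/\sqrt{s_r})$.
\end{proof}

\begin{step}\label{step:additive}
Define $W(\Delta_1,\ldots,\Delta_n)=\sum_{k=1}^n\Delta_k^{14}\,\omega(\Delta_1+\cdots+\Delta_{k-1})$. Then
\begin{equation*}
   \int_{t_0}^{t_n}\eta(t)^2\,\dd t\leq C\Bigl(\int_0^\infty\omega+W(\Delta_1,\ldots,\Delta_n)+W(\Delta_n,\ldots,\Delta_1)\Bigr).
\end{equation*}
\end{step}

\begin{proof}
Let $I_j=[t_{j-1},t_j]$ and
\begin{equation*}
   \Lambda(t)=\max\Bigl(1,\ \max_j\frac{\Delta_j}{\sqrt{1+\operatorname{dist}(t,I_j)}}\Bigr).
\end{equation*}
Fix $t\in(t_{k-1},t_k)$, and write $\Lambda=\Lambda(t)$ and $t_*=(t_0+t)/2$. Note that $\Delta_k\leq\Lambda$. We forget the constraints before time $t_*$, bound the density of $b(t_*)$ by $t^{-1/2}$, and use the symmetry of the heat kernel to reverse time on $[t_*,t]$. This gives
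\begin{equation}\label{eq:eta}
   \eta(t)\Psi(A)\leq\frac1{\sqrt t}\int_{-\infty}^0f_-(x)f_+(x)\,\dd x,
\end{equation}
where $f_-(x)$ is the probability that $x+b$ is positive on $\{t-t_j:t_*\leq t_j<t\}$, and $f_+(x)$ is the probability that it is positive on $\{t_j-t:j\geq k\}$.

The set $E_-=\{0\}\cup\{t-t_j:t_*\leq t_j<t\}$ satisfies the hypothesis of Step~\ref{step:persistence}. Let $s=\max E_-$. The last point of $A$ before $t-s$ is smaller than $t_*$, so $t-t_*\leq s+\Lambda\sqrt{1+s}$, whence $1+t-t_0\leq4\Lambda(1+s)$. For $x<0$ we obtain
\begin{equation*}
   f_-(x)\leq h_{E_-}(0)\leq\frac{C\Lambda^{3/2}}{\sqrt{1+t-t_0}}.
\end{equation*}
The set $E_+=\{t_j-t_k:j\geq k\}$ satisfies the same hypothesis with $2\Lambda^{3/2}$ in place of $\Lambda$. As $t_k-t\leq\Lambda$,
\begin{equation*}
   \int_{-\infty}^0f_+(x)\,\dd x=\EE\int_0^{b(t_k-t)_+}h_{E_+}(y)\,\dd y\leq\frac{C\Lambda^2}{\sqrt{1+t_n-t_k}}\leq\frac{C\Lambda^{5/2}}{\sqrt{1+t_n-t}}.
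\end{equation*}
We insert these bounds in \eqref{eq:eta} and use $\Psi(A)\geq\frac1\pi\sqrt{t_0/t_n}$. The result is
\begin{equation*}
   \eta(t)^2\leq\frac{C\Lambda(t)^8\,t_n}{t_0\,t\,(1+t-t_0)(1+t_n-t)}\leq C\Lambda(t)^8\bigl(\omega(t-t_0)+\omega(t_n-t)\bigr),
\end{equation*}
where the last inequality is checked separately on the two halves of $[t_0,t_n]$. Finally,
\begin{equation*}
   \Lambda(t)^8\leq1+\sum_{j\,:\,\Delta_j>1}\Delta_j^8\,\one_{\{\operatorname{dist}(t,I_j)\leq\Delta_j^2\}}.
\end{equation*}
The $j$-th indicator is supported on an interval of length at most $3\Delta_j^2$. On that interval, \eqref{eq:omega} gives $\omega(t-t_0)\leq C\Delta_j^4\,\omega(t_{j-1}-t_0)$ and $\omega(t_n-t)\leq C\Delta_j^4\,\omega(t_n-t_j)$. Integrating over $t$ proves the claim.
\end{proof}

\begin{step}
Conclusion.
\end{step}

\begin{proof}
Under $\EE_\al$, the vector $\Delta=(\Delta_1,\ldots,\Delta_n)$ is uniform on the simplex $\{S=n\}$. We work under $\EE_{\al,\ell}$ and remove this constraint by a random dilation. Let $c_1=c_0^2$, and let $\xi$ be an independent Gamma variable with shape $c_1n$ and rate $c_1$. The vector $\widetilde\Delta=\xi\Delta/n$ has a density on $(0,\infty)^n$ proportional to
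\begin{equation*}
   \Psi^\ell\,S^{-(1-c_1)n}\,e^{-c_1S},
\end{equation*}
where $S$ now denotes the sum of the coordinates and $\Psi$ is understood as in Lemma~\ref{lem:slepian}~(ii). We have $\ell\leq d$ and $(1-c_0)\nu(\al)\leq(1-c_1)n$. By that lemma, the logarithmic derivative of this density in each coordinate is therefore at most $-c_1$.

Let $p$ be the conditional density of $\widetilde\Delta_k$ given the other coordinates. Since $p(y)e^{c_1y}$ is non-increasing,
\begin{equation*}
   \int_1^\infty y^{14}p(y)\,\dd y\leq Cp(1)\leq2C\int_0^1y\,p(y)\,\dd y.
\end{equation*}
So the conditional mean of $\widetilde\Delta_k^{14}$ is at most a constant times that of $\min(\widetilde\Delta_k,1)$. Using \eqref{eq:omega} to compare a sum with an integral, we get
\begin{equation*}
   \EE_{\al,\ell}W(\widetilde\Delta)\leq C\,\EE_{\al,\ell}\sum_{k=1}^n\min(\widetilde\Delta_k,1)\,\omega(\widetilde\Delta_1+\cdots+\widetilde\Delta_{k-1})\leq C\int_0^\infty\omega.
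\end{equation*}
The event $\{n/2\leq\xi\leq2n\}$ is independent of $\Delta$, and its probability is bounded below uniformly in $n$. On this event $W(\Delta)\leq CW(\widetilde\Delta)$, because $\omega(s/2)\leq4\omega(s)$. Thus $\EE_{\al,\ell}W(\Delta)\leq C\int_0^\infty\omega$. The same argument applies to the coordinates taken in reverse order. Steps~\ref{step:entropy} and~\ref{step:additive} and \eqref{eq:omega} now give $\kappa'(\ell)\leq Cd^{-2}\log d$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rough}}\label{sec:rough}
\setcounter{step}{0}
For $\epsilon\in(0,1]$, say that $A$ is \emph{$\epsilon$-fine} if
\begin{equation*}
   \Delta_k/t_0\leq\epsilon^2(t_{k-1}/t_0)^{1/4}\qquad\text{for all }1\leq k\leq n.
\end{equation*}
This condition can be written $e^{3(g_1+\cdots+g_{k-1})/4}(e^{g_k}-1)\leq\epsilon^2$, so it is a decreasing event in $(g_1,\ldots,g_n)$. Let $\QQ$ be the law of $A$ weighted by $\Psi^d/\EE[\Psi^d]$. The lemma follows from the next two steps, applied with $\epsilon=\delta'M/d$ and $\delta'$ small enough in terms of $\delta$.

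\begin{step}
If $A$ is $\epsilon$-fine, then $\Psi(A)\leq(1+C\epsilon)\al/\pi$.
\end{step}

\begin{proof}
Assume that $t_0=1$. As in the study of discretization errors in \cite{AGP}, we split the path at the time of its minimum on $[1,t_n]$. Call this minimum $-Y$. By the decomposition of \cite{De}, the time of the minimum has the arcsine law on $[1,t_n]$. Given that it equals $t$, we have $Y=\sqrt{t-1}\,U-b(1)$, where $U$ has density $ze^{-z^2/2}$ on $(0,\infty)$, and $b(t+\cdot)-b(t)$ is a Brownian meander of length $t_n-t$. The variables $U$, $b(1)$ and the meander are independent. In particular, the conditional density of $Y$ at $y\geq0$ is at most
\begin{equation*}
   \min\Bigl(1,\frac{1+y}{t-1}\Bigr)\leq\frac{2(1+y)}{t}.
\end{equation*}
Let $t+s$ be the first point of $A$ after $t$, so that $s\leq\epsilon^2t^{1/4}$, and let $Z=b(t+s)-b(t)$. The density of $Z$ is proportional to $ze^{-z^2/2s}h_{[0,t_n-t-s]}(z)$. This is a non-increasing function times the density of the three-dimensional Bessel process at time $s$, and so $\EE Z^2\leq3s$.

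If $b$ is positive on $A$ but not on $[1,t_n]$, then $0\leq Y<Z$. Given $t$, this has probability at most $\frac2t\EE[Z+Z^2]\leq C\epsilon t^{-3/4}$. Hence
\begin{equation*}
   \Psi(A)-\frac\al\pi\leq C\epsilon\int_1^{t_n}\frac{t^{-3/4}\,\dd t}{\sqrt{(t-1)(t_n-t)}}\leq\frac{C\epsilon}{\sqrt{t_n}}\leq C\epsilon\al.\qedhere
\end{equation*}
\end{proof}

\begin{step}
Let $\delta'\in(0,1]$ and $\epsilon=\delta'M/d$. If $M\geq K\log d$, with $K$ large enough in terms of $\delta'$, then $\QQ(A\text{ is $\epsilon$-fine})\geq\frac12$.
\end{step}

\begin{proof}
Note that $d\geq K\log2$, so $d$ is large. Under $\QQ$, the vector $(g_1,\ldots,g_n)$ has a density proportional to $\Psi^d\prod_ke^{-kg_k}$. The conditional density $p$ of $g_k$ given the other coordinates thus satisfies $-p'/p=k+d\,D_k$. By Lemma~\ref{lem:slepian}~(i), we always have $D_k\geq0$, and there is an absolute constant $c_2>0$ such that
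\begin{equation}\label{eq:Dk}
   D_k\geq c_2\max(1,L^{-1/2})\qquad\text{if }g_k\leq1.
\end{equation}
It follows that
\begin{equation*}
   \int_1^\infty p\leq p(1)\leq e^{-(k+c_2d)/2}p(\tfrac12)\leq2e^{-(k+c_2d)/2}.
\end{equation*}
Summing over $k$, we see that $\mathcal E_1=\{\max_kg_k\leq1\}$ has $\QQ$-probability at least $\frac9{10}$.

Next, an integration by parts gives $\EE_\QQ[g_k(k+d\,D_k)]=1$. Summing over $k$ and using \eqref{eq:Dk}, we find $c_2d\,\EE_\QQ[\sqrt L;\mathcal E_1]\leq n$. The decreasing event
\begin{equation*}
   \mathcal E=\mathcal E_1\cap\bigl\{\sqrt L\leq10n/(c_2d)\bigr\}
\end{equation*}
therefore satisfies $\QQ(\mathcal E)\geq\frac45$. On $\mathcal E$, inequality \eqref{eq:Dk} gives $d\,D_k\geq\mu$ for all $k$, where $\mu=c_3d^2/M$ and $c_3>0$ is absolute. So $\one_{\mathcal E}\Psi^de^{\mu L}$ is non-increasing in every $g_k$. By Harris's inequality, $\QQ(\,\cdot\mid\mathcal E)$ is stochastically dominated by the law under which the $g_k$ are independent and exponential with rates $k+\mu$.

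Under this last law, the ratios $t_{k-1}/t_k$ are independent Beta variables with parameters $(k+\mu,1)$. By the beta-gamma algebra, $t_1/t_0,\ldots,t_n/t_0$ are then the first $n$ points of a Poisson process on $(1,\infty)$ whose intensity $\xi$ is itself a Gamma variable, with shape $\mu+1$ and rate $1$. Counting the gaps which are too long, we obtain
\begin{equation*}
   \QQ(A\text{ is not $\epsilon$-fine}\mid\mathcal E)\leq\PP\bigl(\xi\notin[\tfrac\mu2,2\mu]\bigr)+e^{-\epsilon^2\mu/2}+2\mu\int_1^\infty e^{-\epsilon^2\mu t^{1/4}/2}\,\dd t.
\end{equation*}
Here $c_3d\leq\mu\leq c_3d^2$ and $\epsilon^2\mu=c_3\delta'^2M\geq c_3\delta'^2K\log d$. For $K$ large enough the right-hand side is at most $\frac14$, and then $\QQ(A\text{ is $\epsilon$-fine})\geq\frac45\cdot\frac34\geq\frac12$.
\end{proof}

This completes the proof of Theorem~\ref{thm:tail}.

\section{Proof of Theorem~\ref{thm:small} and Corollary~\ref{cor}}

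The process $X(s)=e^{s/2}B(e^{-s})$ is a stationary Ornstein--Uhlenbeck process, and
\begin{equation*}
   T_d=\int_0^\infty e^{-s}\,\one_O(X(s))\,\dd s.
\end{equation*}
Its invariant law is the standard Gaussian measure $\gamma$ on $\R^d$, and its Dirichlet form is $\mathcal D(f)=\frac12\int|\nabla f|^2\dd\gamma$. The positive harmonic function of $\R^d\setminus\overline O$ which vanishes on the boundary is homogeneous of degree $p_d$. It is therefore a positive eigenfunction of the generator of $X$, with eigenvalue $-p_d/2$. Consequently
\begin{equation*}
   \la:=\frac{p_d}{2}\leq\frac13
\end{equation*}
is the infimum of $\mathcal D(f)/\int f^2\dd\gamma$ over the functions vanishing on $\overline O$. Let $\zeta$ be the first time $s\geq0$ at which $X(s)\in\overline O$. For $0<u\leq d^{-2}$, we put
\begin{equation*}
   s_0=\log\frac1{d^2u}\geq0,\qquad \mathcal L(u)=\EE[e^{-T_d/u}].
\end{equation*}
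Theorem~\ref{thm:small} states that $\PP(T_d\leq u)=e^{-\la(s_0+O(1))}$.

\subsection{A preliminary lemma}

\begin{lem}\label{lem:OU}
For all $d\geq2$, the following estimates hold.
\begin{enumerate}
\item[(i)] $\PP(\zeta>s)\geq(1-2\la)e^{-\la s}$ for all $s\geq0$.
\item[(ii)] $\la\geq cd^22^{-d}$.
\item[(iii)] If $\beta\geq d^2$, the infimum $\la(\beta)$ of $\mathcal D(f)+\beta\int_Of^2\dd\gamma$ over all $f$ with $\int f^2\dd\gamma=1$ satisfies $\la(\beta)\geq\la\bigl(1-C(d^2/\beta)^{1/3}\bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is an inequality of Aldous and Brown \cite{AB}, whose proof we recall. If $f$ is the normalized principal eigenfunction, the spectral theorem gives $\PP(\zeta>s)\geq e^{-\la s}(\int f\,\dd\gamma)^2$. The Gaussian Poincar\'e inequality gives $1-(\int f\,\dd\gamma)^2\leq2\mathcal D(f)=2\la$.

For (ii), let $Z=\int_0^1\one_O(X(s))\,\dd s$. Then $\EE Z=2^{-d}$ and
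\begin{equation*}
   \EE Z^2\leq2^{1-d}\int_0^1\Bigl(1-\frac1\pi\arccos e^{-s/2}\Bigr)^d\dd s\leq2^{1-d}\int_0^\infty e^{-cd\sqrt s}\,\dd s\leq\frac{C}{d^22^d}.
\end{equation*}
By (i) and the Cauchy--Schwarz inequality, $3\la\geq\PP(\zeta\leq1)\geq(\EE Z)^2/\EE Z^2\geq cd^22^{-d}$.

For (iii), let $\eta=(d^2/\beta)^{1/3}\leq1$ and $\epsilon=\eta/d\leq\frac12$, so that $\beta=1/(\eta\epsilon^2)$. Apply the map $y\mapsto y+\epsilon(1-|y|)_+$ to each coordinate. We obtain a $(1+\epsilon)$-Lipschitz bijection of $\R^d$ which sends $\overline O$ onto $[\epsilon,\infty)^d$. It transports $\gamma$ to a measure whose density with respect to $\gamma$ lies between $e^{-Cd\epsilon}$ and $e^{Cd\epsilon}$. Composing with this bijection, we see that
\begin{equation}\label{eq:shifted}
   \mathcal D(v)\geq\la e^{-C\eta}\int v^2\dd\gamma\qquad\text{if $v$ vanishes on }[\epsilon,\infty)^d.
\end{equation}
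We now use a cut-off of the type introduced in \cite[Sec.~2.3]{HR}, namely $\chi(x)=\min(1,(1-\epsilon^{-1}\min_ix_i)_+)$. It equals $1$ outside $O$, vanishes on $[\epsilon,\infty)^d$, and satisfies $|\nabla\chi|\leq\epsilon^{-1}\one_O$ almost everywhere. If $\int f^2\dd\gamma=1$, then \eqref{eq:shifted} and Young's inequality give
\begin{equation*}
   \la e^{-C\eta}\Bigl(1-\int_Of^2\dd\gamma\Bigr)\leq\mathcal D(\chi f)\leq(1+\eta)\Bigl(\mathcal D(f)+\frac\beta2\int_Of^2\dd\gamma\Bigr).
\end{equation*}
Since $\la\leq\beta/2$, we deduce that $\la e^{-C\eta}\leq(1+\eta)\la(\beta)$, which proves (iii).
\end{proof}

\subsection{The lower bound}
The variable $T'=\int_0^\infty e^{-s}\one_O(X(s_0+s))\,\dd s$ has the same law as $T_d$, and $T_d=d^2uT'$ on $\{\zeta>s_0\}$. Both $\one_{\{\zeta>s_0\}}$ and $-T'$ are non-increasing functionals of the path $B$. Harris's inequality for Brownian motion therefore gives
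\begin{equation*}
   \PP(T_d\leq u)\geq\PP(\zeta>s_0)\,\PP(d^2T_d\leq1),\qquad \mathcal L(u)\geq\PP(\zeta>s_0)\,\EE[e^{-d^2T_d}].
\end{equation*}
By Lemma~\ref{lem:OU}~(ii), $\EE[d^2T_d]=d^22^{-d}\leq C\la$. Hence $\EE[e^{-d^2T_d}]\geq e^{-C\la}$ by Jensen's inequality. We also have $\PP(d^2T_d\leq1)\geq e^{-C\la}$. For $d\geq5$ this follows from Markov's inequality, since $d^22^{-d}\leq\frac{25}{32}$. For $d\leq4$ it follows from $T_d\leq T_1$ and $\la\geq c$. With Lemma~\ref{lem:OU}~(i), we arrive at
\begin{equation}\label{eq:lowerL}
   \min\bigl(\PP(T_d\leq u),\ \mathcal L(u)\bigr)\geq e^{-\la(s_0+C)}.
\end{equation}

\subsection{The upper bound}
For each integer $0\leq j<\lfloor s_0\rfloor$, we have $e^{-s}/u\geq d^2e^j$ on $[s_0-j-1,s_0-j]$. Over one unit of time, the Feynman--Kac semigroup with potential $\beta\one_O$ has norm $e^{-\la(\beta)}$ on $L^2(\gamma)$. The Markov property and Lemma~\ref{lem:OU}~(iii) thus give
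\begin{equation}\label{eq:upperL}
   \mathcal L(u)\leq\exp\Bigl(-\sum_{0\leq j<\lfloor s_0\rfloor}\la(d^2e^j)\Bigr)\leq e^{-\la(s_0-C)}.
\end{equation}
For $y\geq0$, we have $\one_{\{y\leq1\}}\leq e^{-y}+e(e^{-y}-e^{-2y})$. We take $y=T_d/u$, and apply \eqref{eq:upperL} at $u$ and \eqref{eq:lowerL} at $u/2$:
\begin{equation*}
   \PP(T_d\leq u)\leq\mathcal L(u)+e\bigl(\mathcal L(u)-\mathcal L(u/2)\bigr)\leq(1+C\la)e^{-\la s_0}\leq e^{-\la(s_0-C)}.
\end{equation*}
This completes the proof of Theorem~\ref{thm:small}.

\subsection{Proof of Corollary~\ref{cor}}
By \eqref{eq:HR}, $p_d\log d\to0$. For fixed $v\in(0,1)$ and large $d$, Theorem~\ref{thm:small} therefore applies at $u=v^{2/p_d}$, and it gives $\PP(T_d^{p_d/2}\leq v)\to v$. This is (i). Part (iii) is immediate from Theorem~\ref{thm:tail}.

For (ii), put $\varrho_d(u)=\log\PP(T_d\leq u)/(\frac{p_d}2\log u)$. If $u\leq d^{-2}$, Theorem~\ref{thm:small} gives
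\begin{equation*}
   \varrho_d(u)=1-\frac{2\log d+O(1)}{\log(1/u)}.
\end{equation*}
So it suffices to prove that $\varrho_d\to0$ uniformly on $[d^{-2},1)$. On this interval, $\PP(T_d>u)\leq2^{-d}/u\leq\frac12$ for large $d$, and Lemma~\ref{lem:OU}~(ii) yields
\begin{equation*}
   0\leq\varrho_d(u)\leq\frac{C\,2^d\,\PP(T_d>u)}{d^2\log(1/u)}.
\end{equation*}
If $u\leq\frac12$, this is at most $C/(d^2u\log(1/u))\leq C/\log d$. If $u=\cos^2\phi\geq\frac12$, then $\phi\leq\frac\pi4$ and $\log(1/u)\geq\phi^2$, so Theorem~\ref{thm:tail} gives $\varrho_d(u)\leq2^{-d}e^{C\sqrt d}$. The corollary is proved.

\end{document}
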